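# FROM RESPONSE TYPES TO ANTICHAINS: A SHARP THRESHOLD FOR TRAPS IN LATENT-CLASS MODELS OF PARTIAL COMPLIANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns randomized trials with imperfect compliance, $k\ge2$ treatments and $\ell\ge2$ outcome levels. A latent confounder with $\ell^k$ states reproduces every distribution such a trial can generate, and attains the sharp bounds on the treatment effect. We ask how many states are needed if those bounds must also be reachable from every exact fit to the data, along a path of exact fits on which the effect changes monotonically.

We first show that, in the worst case over the number of arms, the answer is one more than the largest coefficient of $((1+x)^\ell-1)^k$. For a binary treatment this is $\binom{2\ell}{\ell}-1$, against $\ell^2$ for representation. With at least $\ell^k$ states but fewer than the threshold, some trial has an isolated fit whose effect lies strictly between the bounds. The same threshold governs the connectedness of the set of fits and the existence of uphill paths to the maximum of the likelihood.

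Finally, we study binary treatments in more detail. With a binary outcome, four states suffice for two arms and fail for three. With many outcome levels and many arms, a fit can hold the effect at a single value although the sharp interval has length close to 1. We bound, from both sides, the misfit that must be tolerated to escape.

## 1 Introduction

A trial with partial compliance can be described in two ways, and [Pearl 1995, Section 7] sets them side by side. The first assigns each state of an unobserved confounder a probability of taking treatment and a probability of responding to it. The second replaces the confounder by a finite list of deterministic response types. Both imply the same bounds on the causal effect. Pearl observed, however, that the data constrain the first description non-convexly and the second linearly, and that this makes tight bounds harder to obtain from the first.

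An investigator who computes with the first description must choose a number $r$ of latent states, fit the data, and push the effect up or down while keeping the fit. If the search stops early, the reported interval is too narrow and may exclude the true effect. The obvious precaution is to take $r$ large enough to represent every model. With $k$ treatments and $\ell$ outcome levels, $r=\ell^k$ is enough for that, however many arms the trial has.

Our aim is to show that this precaution is insufficient, and to find the number that replaces it. Call a fit a *trap* if one of the sharp bounds cannot be reached from it by a monotone path of fits. Let

$$\Phi(k,\ell)=\text{the largest coefficient of }\big((1+x)^\ell-1\big)^k. \tag{1}$$

We prove that, for $r\ge\ell^k$, some trial has an $r$-state trap if and only if $r\le\Phi(k,\ell)$. The two requirements on $r$ separate quickly:

| Treatments $k$ | Outcome levels $\ell$ | States for representation | States to exclude traps |
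|---|---|---|---|
| 2 | 2 | 4 | 5 |
| 2 | 3 | 9 | 19 |
| 2 | 5 | 25 | 251 |
| 2 | 11 | 121 | 705,431 |
| 3 | 2 | 8 | 13 |
| 3 | 3 | 27 | 109 |

The threshold is a worst case over the number of arms, and it concerns exact fits. We quantify both restrictions. Above the threshold we prove that monotone paths exist. They may have level stretches, and we make no claim that a particular algorithm finds them.

Section 2 reviews the model. Section 3 constructs the monotone paths, and Section 4 constructs the traps and states the main theorem. Section 5 treats binary treatments, approximate fits and trials with few arms. Section 6 relates the results to earlier work.

## 2 Latent States and Response Types: A Review

We use the network $Z\to D\to Y$, $D\leftarrow U\to Y$, with $U$ unobserved and independent of $Z$. The assignment $Z$ has $m$ values, called *arms*. The treatment $D$ takes the values $0,\dots,k-1$. The outcome $Y$ takes $\ell$ values in $[0,1]$, among them 0 and 1. Throughout, $k,\ell\ge2$.

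An *$r$-state model* consists of arbitrary probabilities

$$w_u=P(u),\qquad g_u(z,d)=P(d\mid z,u),\qquad f_u(d,y)=P(y\mid d,u),\qquad u=1,\dots,r.$$

Its observed *table* and its post-intervention distributions are

$$P(d,y\mid z)=\sum_u w_u\,g_u(z,d)f_u(d,y),\qquad M(d,y)=P(y\mid set(d))=\sum_u w_uf_u(d,y). \tag{2}$$

The effect of interest is

$$\theta=\sum_y y\,[M(k-1,y)-M(0,y)].$$

A model that produces a given table is a *fit* of that table. The *sharp bounds* are the extreme values of $\theta$ over all fits, with no restriction on $U$. A *path* is a continuous curve of $r$-state models. A state is *active* if $w_u>0$ and *idle* otherwise. The parameters of an idle state can be moved freely without affecting (2).

A *response type* is a list $t=(t_0,\dots,t_{k-1})$ of outcomes, one for each treatment. Given any model, put $\pi_u(t)=\prod_d f_u(d,t_d)$ and

$$w_t=\sum_u w_u\pi_u(t),\qquad q(t,z,d)=\sum_u w_u\pi_u(t)g_u(z,d), \tag{3}$$

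with integrals in place of sums if $U$ is not discrete. Then

$$\sum_d q(t,z,d)=w_t,\qquad P(d,y\mid z)=\sum_{t:\,t_d=y}q(t,z,d),\qquad M(d,y)=\sum_{t:\,t_d=y}w_t. \tag{4}$$

So the model with one state for each type, and with $g_t=q(t,\cdot,\cdot)/w_t$ when $w_t>0$, has the same table and the same $M$. This is the usual response-type reduction [Pearl 1995, Balke & Pearl 1997], applied to the outcome alone, as in [Song et al. 2024]. Since (4) is linear, the sharp bounds are values of linear programs, and they are attained whenever $r\ge\ell^k$.

Say that an $r$-state model is in *standard form* if its first $\ell^k$ states are the response types, in a fixed order, and the others are idle. Two standard forms can be joined by interpolating $w$ and $q$ linearly, so that the table and $M$ move along a straight line. We call this the *straight path*. If $w_t$ vanishes at just one end, $g_t$ is constant along the rest of the segment. A level adjustment of the idle states at the two ends therefore makes the path continuous.

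The reduction also gives a simple way to change the effect while keeping the table. Suppose that numbers $n_t\ge0$ satisfy

$$n_t\le w_t-q(t,z,k-1)\quad\text{for every arm }z. \tag{5}$$

Split off from type $t$ a group of weight $n_t$. In each arm, give it a proportional share of the treatments other than $k-1$. This group never takes treatment $k-1$, so its response to that treatment can be changed without altering the table. Hence the sharp interval contains

$$\Big[\ \theta-\sum_t n_t\,t_{k-1},\ \ \theta+\sum_t n_t(1-t_{k-1})\ \Big], \tag{6}$$

an interval of length $\sum_t n_t$.

**Definition 2.1** *Let $r\ge\ell^k$. An $r$-state fit is a* trap *if, for at least one of the two sharp bounds, no path of $r$-state fits with monotone $\theta$ leads from it to that bound.*

## 3 A Transformation That Leaves the Data Unchanged

### 3.1 The transfer formula

Let $\Omega$ be the set of $k\ell$ *cells* $(d,y)$, arranged in one row for each treatment. The *profile* of state $u$ is

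$$B_u=\{(d,y):f_u(d,y)>0\}.$$

The possible profiles are the subsets of $\Omega$ that meet every row. Those with exactly $k$ cells are the response types, and we call them *pure*.

Suppose that $u$ is active, $v\ne u$, and $B_v\subseteq B_u$. Let

$$\lambda=\min_{e\in B_v}\frac{f_u(e)}{f_v(e)}.$$

Since the rows of $f_u$ and $f_v$ sum to one, $0<\lambda\le1$, with $\lambda=1$ only if $f_u=f_v$. For $0\le\tau\le\lambda$, put

$$\begin{aligned}
w_u(\tau)&=(1-\tau)w_u, & f_u(\tau)&=\frac{f_u-\tau f_v}{1-\tau},\\
w_v(\tau)&=w_v+\tau w_u, & g_v(\tau)&=\frac{w_vg_v+\tau w_ug_u}{w_v+\tau w_u},
\end{aligned} \tag{7}$$

and leave the other parameters alone. If $f_u=f_v$, keep $f_u$ constant. If $v$ is idle, first move $g_v$ to $g_u$ and keep it there. We call this path a *transfer* from $u$ to $v$. It has three properties:

1. The sum $w_u\,g_u\otimes f_u+w_v\,g_v\otimes f_v$ is constant, so the table and $M$ are constant.
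2. The profile of $v$ is unchanged.
3. At $\tau=\lambda$, either $u$ is idle, or it is active with a strictly smaller profile.

### 3.2 Incomparable profiles

No transfer between active states is available exactly when their profiles form an *antichain*, that is, when none is contained in another. We therefore need the size of the largest antichain of profiles.

A finite graded poset has the *normalized matching property* if, for any subset of a level below the top, the elements covering it make up at least as large a fraction of the next level. We use two published facts:

1. If two graded posets have this property and log-concave level sizes, so does their product [Hsieh & Kleitman 1973, Harper 1974].
2. In a poset with this property, no antichain is larger than the largest level [Engel 1997].

The nonempty subsets of an $\ell$-element set have the property, because consecutive levels form a biregular graph. Their level sizes $\binom{\ell}{i}$ are log-concave. The profiles are the product of $k$ copies of this poset, and the number with $s$ cells is the coefficient of $x^s$ in (1). Hence the largest antichain has exactly $\Phi=\Phi(k,\ell)$ members.

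For $k=2$ and $s\ge1$, the coefficient is $\binom{2\ell}{s}-2\binom{\ell}{s}$. At $s=\ell$ it equals $\binom{2\ell}{\ell}-2$. Elsewhere it is at most $\binom{2\ell}{\ell+1}\le\binom{2\ell}{\ell}-2$. Thus

$$\Phi(2,\ell)=\binom{2\ell}{\ell}-2. \tag{8}$$

### 3.3 Reaching the standard form

Let $r>\Phi$. While some active state $u$ is not pure, take one of the following steps:

1. If some state $v$ is idle, make it a response type contained in $B_u$, and transfer from $u$ to $v$.
2. If all $r$ states are active, two have nested profiles. Transfer between them.

Each step lowers, in lexicographic order, the pair of nonnegative integers

$$\Big(\sum_{u\text{ active}}(|B_u|-k),\ \ \text{the number of active states}\Big). \tag{9}$$

The process therefore ends with all active states pure. Further transfers merge states of the same type.

At most $\ell^k\le\Phi<r$ states are now active. An active state can be moved into an idle position by copying its parameters and transferring, so the types can be put in their standard positions one at a time. We summarize this in a lemma.

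**Lemma 3.1** *If $r>\Phi(k,\ell)$, every $r$-state model is joined to a standard form by a path on which the table and $M$ are constant.*

## 4 Constructing Traps

An antichain blocks transfers, but other deformations might remain. We now design a trial whose data exclude all of them and still leave the effect undetermined.

### 4.1 A trial that detects zeros

Take a family of distinct profiles $B_u$ with positive weights $w_u$ summing to one. Let $f_u(d,\cdot)$ be uniform on row $d$ of $B_u$. For $E\subseteq\Omega$, write

$$A(E)=\{u:B_u\cap E=\emptyset\},\qquad a(E)=\sum_{u\in A(E)}w_u.$$

An *ordering* is a list $\sigma=(\sigma_0,\dots,\sigma_{k-1})$ consisting of a cyclic shift of $0,\dots,k-2$, followed by $k-1$. Given $\sigma$ and a nonempty $E$, let $E^i$ be the part of $E$ in rows $\sigma_0,\dots,\sigma_{i-1}$, for $0\le i\le k-2$. Let $E^{k-1}=E$. Thus

$$\emptyset=E^0\subseteq E^1\subseteq\dots\subseteq E^{k-1}=E.$$

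The trial has one arm for each triple $(\sigma,E,c)$ with $E\neq\emptyset$ and $0\le c\le k-1$. In that arm,

$$\text{state }u\text{ takes }\sigma_i,\text{ where }i\text{ is the largest index }\le c\text{ with }u\in A(E^i). \tag{10}$$

We call this the *reference model*.

Consider any finite-state fit of its table, and mark the quantities of that fit with primes. Fix $\sigma$ and $E$. The part of state $u$ that takes $\sigma_i$ or a later treatment in arm $(\sigma,E,c)$ has weight

$$\rho^{i,c}_u=w'_u\sum_{h\ge i}g'_u\big((\sigma,E,c),\sigma_h\big)\ \le\ w'_u.$$

The total of $\rho^{i,c}$ is an observed probability. By (10), it is $a(E^i)$ when $i\le c$, and zero when $i>c$.

**Lemma 4.1** *Suppose $a'(E^h)=a(E^h)$ for all $h<i$. Then, for every $c\ge i$, the vector $\rho^{i,c}$ is supported on $A'(E^i)$. Consequently $a'(E^i)\ge a(E^i)$, and if equality holds, $\rho^{i,c}$ is the restriction of $w'$ to $A'(E^i)$.*

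*Proof.* The consequences follow from the support statement by comparing totals. We prove the support statement by induction on $i$. It is trivial for $i=0$.

Let $1\le i\le c$ and $d=\sigma_{i-1}$. By induction, both $\rho^{i-1,c}$ and $\rho^{i-1,i-1}$ are the restriction of $w'$ to $A'(E^{i-1})$. The takers of $d$ have weights $\rho^{i-1,i-1}$ in arm $(\sigma,E,i-1)$, and weights $\rho^{i-1,c}-\rho^{i,c}$ in arm $(\sigma,E,c)$. Subtracting gives

$$P(d,y\mid\sigma,E,i-1)-P(d,y\mid\sigma,E,c)=\sum_u\rho^{i,c}_uf'_u(d,y). \tag{11}$$

In the reference model the left side equals $\sum_{u\in A(E^i)}w_uf_u(d,y)$, which vanishes when $(d,y)\in E$. So every state in the support of $\rho^{i,c}$ avoids the cells of $E$ in row $d$. It also avoids $E^{i-1}$, because $\rho^{i,c}\le\rho^{i-1,c}$. This completes the step for $i\le k-2$.

For $i=k-1$ we have in addition

$$P(k-1,y\mid\sigma,E,k-1)=\sum_u\rho^{k-1,k-1}_uf'_u(k-1,y). \tag{12}$$

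The left side vanishes when $(k-1,y)\in E$, so the last row of $E$ is avoided too. ∎

Applying the lemma to the least $i$ with $E^i=E$, we obtain

$$a'(F)=a(F)\text{ for all }F\subsetneq E\quad\Longrightarrow\quad a'(E)\ge a(E). \tag{13}$$

### 4.2 An isolated fit

Now let the reference model have $r$ profiles, all of the same size $s<k\ell$. Let $O$ be the set of $r$-state models with $B'_u\supseteq B_u$ for every $u$. This is an open neighborhood of the reference model.

**Lemma 4.2** *The reference model is the only fit of its table in $O$.*

*Proof.* Take a fit in $O$. For every $h$,

$$\sum_{|E|=h}a'(E)=\sum_u w'_u\binom{k\ell-|B'_u|}{h}\le\binom{k\ell-s}{h}=\sum_{|E|=h}a(E). \tag{14}$$

We have $a'(\emptyset)=a(\emptyset)=1$. If $a'=a$ on sets with fewer than $h$ cells, (13) gives $a'\ge a$ on sets with $h$ cells, and (14) forces equality. Hence $a'=a$ on all sets.

Take $E=\Omega\setminus B_u$. Then $A'(E)\subseteq A(E)=\{u\}$ and $a'(E)=w_u>0$. It follows that $B'_u=B_u$ and $w'_u=w_u$. As this holds for every $u$, we have $A'=A$. Lemma 4.1 now determines every $\rho^{i,c}$, so $g'=g$.

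For $E=\Omega\setminus B_u$, the vector $\rho^{k-1,k-1}$ is concentrated on $u$. Eq. (12) then determines row $k-1$ of $f'_u$, and Eq. (11) with $i=c=k-1$ determines row $\sigma_{k-2}$. As $\sigma$ varies this covers all rows, so $f'=f$. ∎

If the family consists of all the pure profiles, (14) holds for every finite-state fit, since no profile has fewer than $k$ cells. The first paragraph of the proof then shows that each response type must occur as a state. So fewer than $\ell^k$ states cannot even represent all tables, and we assume $r\ge\ell^k$ from now on.

It remains to choose the family so that $\theta$ is not identified. Let $N_s$ be the number of profiles of size $s$, and let $s$ be the largest size with $N_s=\Phi$. Put

$$n=k(\ell-1),\qquad j=s-k.$$

Since $N_{k\ell}=1<\Phi$, we have $j<n$.

Each profile of size $s$ lies in $n-j$ profiles of size $s+1$. Each profile of size $s+1$ contains at most $2(j+1)$ profiles of size $s$, because a cell can be deleted only from a row with $b\ge2$ cells, and $b\le2(b-1)$. Thus $N_s(n-j)\le2(j+1)N_{s+1}$. Since $N_{s+1}<N_s$, this gives $3j\ge n-1$. As $n\ge2$, we conclude that

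$$j\ge1\quad\text{and}\quad 4j\ge n. \tag{15}$$

The profiles of size $s$ containing a type $t$ are obtained by adding any $j$ of the other $n$ cells. By (15), at most four of them are needed to cover $\Omega$. Choose such a cover for the all-zero type and another for the all-one type.

Let $\ell^k\le r\le\Phi$. We can extend the two covers to a family of exactly $r$ profiles of size $s$. Indeed $\ell^k\ge8$ unless $k=\ell=2$, and in that case $r=\Phi=4$ and we take all profiles of size $s$.

Treatment $k-1$ is taken only in the arms $(\sigma,E,k-1)$, and only by states that avoid $E$. Some member of each cover meets $E$. So (5) holds with $n_t>0$ for the all-zero and all-one types. By (6), $\theta$ lies strictly between the sharp bounds.

When $r=\Phi$ the gap can be made large. Take all profiles of size $s$, with $w_u$ proportional to the product of the row sizes of $B_u$. Then $w_u\pi_u(t)$ is the same for all pairs with $t\subseteq B_u$. Among the profiles containing $t$, a fraction at least $j/n$ contains any given cell. We may therefore take $n_t=w_tj/n$, and the sharp interval has length at least $j/n\ge1/4$.

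### 4.3 The threshold

Given a table $P$, the *log-likelihood* of a model with table $P'$ is $\sum_{z,d,y}P(d,y\mid z)\log P'(d,y\mid z)$. We can now collect the results.

**Theorem 4.3** *Let $k,\ell\ge2$ and $r\ge\ell^k$. The following are equivalent, where tables may have any finite number of arms.*

1. *$r\ge\Phi(k,\ell)+1$.*
2. *No table has an $r$-state trap.*
3. *Any two $r$-state fits of a table are joined by a path of fits.*
4. *For every table, every $r$-state model is joined to a maximum-likelihood model by a path of nondecreasing likelihood.*

*If $r\le\Phi(k,\ell)$, some table has an isolated $r$-state fit whose effect lies strictly between the sharp bounds. For $r=\Phi(k,\ell)$, the bounds can be taken at least $1/4$ apart.*

*Proof.* Assume condition 1. Bring two given models to standard form by Lemma 3.1, and join the standard forms by the straight path. Along the combined path, the table and $M$ are first constant, then affine, then constant.

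If both models fit the same table, this is a path of fits with monotone $\theta$. That proves conditions 2 and 3. If the second model maximizes the likelihood, then the log-likelihood is concave on the straight part and largest at its end, so it is nondecreasing. That proves condition 4.

Now let $r\le\Phi$. Section 4.2 gives the isolated fit and the stated gaps. Other $r$-state fits attain the bounds, because $r\ge\ell^k$. So conditions 2 and 3 fail. Appendix I shows that condition 4 fails. ∎

The disconnection is not a result of relabeling latent states, since relabeling preserves $\theta$.

Nor do traps require exact zeros. Choose a closed ball in $O$, centered at the reference model, on which $\theta$ stays away from both bounds. By Lemma 4.2 and compactness, there is a $\beta>0$ such that every model on its boundary sphere satisfies

$$\max_z\|P'(\cdot\mid z)-P(\cdot\mid z)\|_1\ge\beta. \tag{16}$$

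The table of a model close to the reference model therefore has no fit on the sphere, and no path of its fits leaves the ball. Its sharp bounds are close to the original ones, because the value of a bounded linear program is continuous over feasible right-hand sides. Thus every sufficiently close model, including strictly positive ones, is a trap for its own table.

## 5 Example: Binary Treatments

### 5.1 A trap with three arms

Let $k=\ell=2$, and take four equally likely states:

| $u$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $P(Y=1\mid D=0,u)$ | 0 | 1 | 1/2 | 1/2 |
| $P(Y=1\mid D=1,u)$ | 1/2 | 1/2 | 0 | 1 |

In arm $z_i$, for $i=1,2,3$, state $i$ alone takes the treatment. Then $\theta=0$, and the table is

| $(d,y)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $z_1$ | 2/8 | 4/8 | 1/8 | 1/8 |
| $z_2$ | 4/8 | 2/8 | 1/8 | 1/8 |
| $z_3$ | 3/8 | 3/8 | 2/8 | 0 |

The two entries $4/8$ force $M(0,0)=M(0,1)=1/2$ in every fit. By subtraction, the subjects treated in arm $z_i$ have the response probabilities of state $i$ under both treatments.

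In a nearby fit, the zero in that state's profile prevents every other state from being treated in $z_i$. Hence $f'_i=f_i$ and $w'_i\ge1/4$ for $i\le3$, and

$$M'(1,0)=\tfrac12w'_1+\tfrac12w'_2+w'_3+w'_4f'_4(1,0)\ge\tfrac12.$$

Equality forces equal weights and $f'_4(1,0)=0$, and the table then determines the remaining parameters. So $\theta=0$ is a strict local maximum among fits.

The sharp upper bound is nevertheless $1/4$. Give the types $(0,0),(1,0),(0,1),(1,1)$ the weights $1/8,1/8,3/8,3/8$, and let treatment be taken as follows:

- in $z_1$, by type $(0,0)$ and one third of type $(0,1)$;
- in $z_2$, by type $(1,0)$ and one third of type $(1,1)$;
- in $z_3$, by types $(0,0)$ and $(1,0)$.

This four-state model fits the table and has $\theta=1/4$. No fit exceeds it, since $M(1,0)\ge P(1,0\mid z_3)=1/4$. An analyst who stopped at the first fit would wrongly report that the treatment cannot help on average.

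### 5.2 Many encouragements and one control

The error can cover almost the whole range of the treated mean. Let $k=2$ and $\ell^2<r\le\binom{2\ell}{\ell}-2$. Take any antichain of $r$ profiles, with $w_u=1/r$ and $f_u$ uniform on each row of $B_u$. There is a control arm $z_0$ in which nobody is treated. For each $u$, there is an arm $z_u$ in which state $u$ alone is treated.

The control arm satisfies the "no intrusion" condition of [Pearl 1995, Section 7.4], so the effect on the treated is identified in every other arm. The data do not reveal how far the treated groups of different arms overlap. In our model they are disjoint and exhaust the population.

They could instead overlap heavily. Each type has $q(t,z,1)\le1/r$ in every arm, so (5) holds with $n_t=\max(w_t-1/r,0)$. These numbers sum to at least $1-\ell^2/r$.

Call a model a *$\delta$-fit* if its table is within $\delta$ of the data, in $L^1$ norm, in every arm. Appendix II shows that along any path of $\delta$-fits starting from our model,

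$$|\theta'-\theta|\le9\ell r\delta,\qquad\text{provided that}\quad 0\le\delta\le\frac1{20\ell^2r}. \tag{17}$$

We have thus obtained the following.

**Theorem 5.1** *For a binary treatment and $\ell^2<r\le\binom{2\ell}{\ell}-2$, there is a table with $r+1$ arms whose sharp interval has length at least $1-\ell^2/r$, and which has an $r$-state fit satisfying (17). In particular, $\theta$ is constant along every path of exact fits from that fit.*

### 5.3 How many arms a trap requires

Large traps need many arms. The argument applies to any $k$, and it adds one step to the procedure of Section 3.3.

Suppose that procedure is blocked: all $r$ states are active, their profiles form an antichain, and some are not pure. Hold $g$ fixed and use the variables $x_u=w_uf_u$. Arrays supported on $B_u$ with equal row sums form a space of dimension $|B_u|-k+1$. Both $\theta$ and the table are linear in $x$. The table lies in the space of arrays with equal arm totals, which has dimension $m(k\ell-1)+1$.

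Hence some nonzero direction preserves the table, unless

$$\sum_{u=1}^r(|B_u|-k+1)\le m(k\ell-1)+1. \tag{18}$$

Choose its sign so that $\theta$ does not move away from the desired bound. Its entries sum to zero, so some entry is negative. Follow it until a positive entry of $x$ first vanishes. If a whole state vanishes, its $f_u$ has been constant on the way, so the path is continuous. This step lowers (9).

If the extended procedure is never blocked, it ends with pure states. When $r\ge\ell^k$, we can merge duplicates, give the missing types to idle states, and follow the straight path to the bound, with the types in whatever order they occupy. This proves:

**Theorem 5.2** *Let $r\ge\ell^k$. If a table with $m$ arms has an $r$-state trap, then some antichain of $r$ profiles, not all pure, satisfies (18). In particular, $r\le m(k\ell-1)$.*

For $k=\ell=2$, the only antichain of four profiles that are not all pure consists of the four profiles of size three. Eq. (18) then reads $8\le3m+1$. So the two-arm binary trial of [Pearl 1995] has no traps with four states, and the three arms of Section 5.1 are the fewest possible.

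For $k=2$ and $r=\Phi$, the number of arms in Theorem 5.1 is optimal within a factor $2+o(1)$ as $\ell\to\infty$. To see this, fix $\varepsilon>0$. By Hoeffding's inequality, at most $4^\ell e^{-\varepsilon^2\ell}=o(r)$ profiles have fewer than $(1-\varepsilon)\ell$ cells. The left side of (18) is thus at least $(1-\varepsilon-o(1))\ell r$. Since $\varepsilon$ is arbitrary, $m\ge(1/2-o(1))r$.

### 5.4 Remarks

The tolerance in (17) has the right dependence on $r$. For any $k$ and $r>\ell^k$, every fit is joined to a fit attaining either sharp bound by a path of $\delta$-fits with

$$\delta=2\ell^k/r.$$

The $\ell^k$ lightest states have total weight at most $\ell^k/r$. Scaling them to zero and renormalizing changes each arm by at most $\delta$. Turn them into the response types, and transfer all the other states into them. Then follow the straight path to an optimal fit. The misfit cannot increase on this last part, because it is convex there and zero at the end. This path need not be monotone in $\theta$.

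For binary treatments, therefore, a misfit of $1/(20\ell^2r)$ can leave the effect confined by (17), while a misfit of $2\ell^2/r$ always permits escape.

## 6 Relation to Earlier Work

Earlier results on the size of latent variables concern representation. [Pearl 1995] and [Balke & Pearl 1997] give the response-type reduction for partial compliance. [Rosset et al. 2018] and [Zhang et al. 2022] bound the latent domains needed in general networks. [Song et al. 2024] characterize the compatible distributions of response types for arbitrary $m$, $k$ and $\ell$. These results determine which distributions a model can produce, and leave open how its fits are connected.

On the computational side, [Boushehrian et al. 2026] give exponential lower bounds on explicit lists of instrumental inequalities, and [Bellot 2026] gives a graphical test for when bounds reduce to a linear program. Non-convex search over generative models is used in [Xia et al. 2021] and [Zhu et al. 2026]. Those methods motivate our question, but their neural parametrizations differ from (2), and our theorems do not apply to them directly. We know of no earlier threshold for traps in the model (2).

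Several ideas used here come from other subjects. Disconnected sets of fits for ordinary latent class models were studied by [Mond et al. 2003], and isolated nonnegative factorizations by [Krone & Kubjas 2021]. The transfer (7) adapts the argument that nested supports prevent a nonnegative factorization from being unique [Laurberg et al. 2008, Huang et al. 2014]. The dimension count behind (18) is Carathéodory's.

Our definition of a trap, and the strategy of moving at constant value into a convex subproblem, follow the study of spurious valleys in neural networks [Venturi et al. 2019]. A comparable gap between the size needed to represent a solution and the size needed to find it is known for low-rank semidefinite programming [Waldspurger & Waters 2020]. The main new ingredient here is the trial of Section 4, which turns a largest antichain of profiles into an isolated fit without identifying the effect.

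## 7 Conclusions

In the discrete model of partial compliance, the confounder can be reduced to $\ell^k$ states without losing any table or any effect. If the bounds are to remain reachable by monotone paths in every trial, it can be reduced to $\Phi(k,\ell)+1$ states and no further. For a binary treatment, the first number is quadratic in the number of outcome levels and the second is exponential.

This gives a precise measure of the advantage that Pearl attributed to the counterfactual description. With the same $\ell^k$ states, fixing the responses as deterministic types gives a linear program, while leaving them free can create traps. For a fixed number of arms, Theorems 5.1 and 5.2 give bounds on the threshold, and its exact value in general remains open.

## Appendix I (Failure of Condition 4 in Theorem 4.3)

Let $\ell^k\le r\le\Phi$, and let $P$ be the table of the reference model of Section 4.2. Its profiles have size $s>k$. Add one pure state of weight $\varepsilon$, obeying rule (10), and multiply the other weights by $1-\varepsilon$. Call the resulting table $P_\varepsilon$.

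By (3), $P_\varepsilon$ has an $r$-state fit. Its maximum-likelihood models are therefore exactly its fits.

None of these fits lies in $O$. Indeed, apply (13) to the enlarged reference model and to each one-cell set $E$. Summing over the cells shows that every fit satisfies

$$\sum_u w'_u|B'_u|\le(1-\varepsilon)s+\varepsilon k<s,$$

whereas in $O$ every profile has at least $s$ cells.

Let $K(P_\varepsilon,P')$ be the sum over arms of the Kullback-Leibler divergences. Raising the likelihood is the same as lowering $K$. In each arm, $P_\varepsilon$ is within $2\varepsilon$ of $P$. By (16) and Pinsker's inequality, for $\varepsilon<\beta/4$ every model on the sphere of Section 4.3 has

$$K(P_\varepsilon,P')\ge\beta^2/8.$$

Now start from the original $r$-state reference model, and mix each row of each $f_u$ and $g_u$ with the uniform distribution, with weight $\varepsilon$. The resulting table $Q_\varepsilon$ tends to $P$, and all its entries are at least $\varepsilon^2/(k\ell)$.

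In $K(P_\varepsilon,Q_\varepsilon)$, the terms with $P>0$ tend to zero. Each term with $P=0$ is at most $\varepsilon\log(k\ell/\varepsilon^2)$. Hence $K(P_\varepsilon,Q_\varepsilon)\to0$.

For small $\varepsilon$, this starting model lies inside the ball and has $K<\beta^2/8$. A path of nondecreasing likelihood from it cannot reach the sphere. It stays in $O$ and never reaches a maximum-likelihood model. ∎

## Appendix II (Derivation of Eq. (17))

All norms are $L^1$ norms. Each $f_u$ has two rows, so its norm is 2. Consider a $\delta$-fit, marked with primes, that satisfies

$$f'_v(e)\ge\frac1{2\ell}\quad\text{for all }v\text{ and all }e\in B_v. \tag{19}$$

The starting model satisfies (19), since its positive entries are at least $1/\ell$.

In the control arm, $M'(0,\cdot)-P'(0,\cdot\mid z_0)$ is nonnegative with total $P'(D=1\mid z_0)$. Also $M(0,\cdot)=P(0,\cdot\mid z_0)$ and $P(D=1\mid z_0)=0$. Therefore

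$$\|M'(0,\cdot)-M(0,\cdot)\|\le\|P'(\cdot\mid z_0)-P(\cdot\mid z_0)\|\le\delta.$$

Let $b_{uv}=w'_vg'_v(z_u,1)$ be the weight of state $v$ treated in arm $z_u$, and put $T_u=\sum_v b_{uv}f'_v$. Row 1 of $T_u$ is $P'(1,\cdot\mid z_u)$, and row 0 is $M'(0,\cdot)-P'(0,\cdot\mid z_u)$. In the starting model this array is $f_u/r$. Hence

$$\|T_u-f_u/r\|\le2\delta. \tag{20}$$

Since the profiles form an antichain, each $v\ne u$ has a cell in $B_v\setminus B_u$. Summing $T_u$ outside $B_u$ and using (19) and (20), we get

$$\sum_{v\ne u}b_{uv}\le4\ell\delta.$$

Put $\eta=9\ell r\delta$. Since $\ell\ge2$,

$$\|r\,b_{uu}f'_u-f_u\|\le r(2\delta+8\ell\delta)\le\eta. \tag{21}$$

Comparing totals gives $|r\,b_{uu}-1|\le\eta/2$, and so $\|f'_u-f_u\|\le2\eta$. The entries of $f'_u-f_u$ sum to zero, so each has absolute value at most $\eta$.

By the assumption on $\delta$, we have $\eta\le9/(20\ell)<1/(2\ell)$. Thus any $\delta$-fit that satisfies (19) satisfies it strictly. Along a path of $\delta$-fits, the set of times at which (19) holds is then both open and closed. It contains the starting time, so (19) and (21) hold throughout.

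Finally, $M'\ge\sum_u b_{uu}f'_u$ entrywise, and (21) gives

$$\Big\|\sum_u b_{uu}f'_u-M\Big\|\le\eta.$$

The negative part of $M'-M$ therefore has norm at most $\eta$. Each row of $M'-M$ sums to zero and the outcomes lie in $[0,1]$, so the mean of a row changes by at most the norm of its negative part. Adding the two rows gives $|\theta'-\theta|\le\eta$, which is Eq. (17). ∎
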